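# Infinite Flow and Convergence to Haar Measure for Unitary Products with Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study products of arbitrary $m\times m$ unitary matrices separated by independent, uniformly random diagonal phases. The squared moduli of the entries of the unitary factors form a doubly stochastic consensus chain. For deterministic factors, we prove that the spectral gap of the product on the whole unitary group is within an absolute constant factor of the consensus gap of this chain. The constant does not depend on the dimension, the factors or their number. For random factors independent of the phases, the lower bound on the spectral gap holds with the mean-square consensus gap. When the factors are also independent of each other, $O(m\log m)$ intervals, each halving the mean-square disagreement, bring the product within $1/m$ of Haar measure in total variation. It follows that, given the factors, the product converges to Haar measure from every starting time exactly when the chain is ergodic. For independent models with weak feedback, this is the infinite flow property. We give applications to beam splitter networks, link failures and unitary designs.

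**Index Terms**—Ergodicity, infinite flow, gossip algorithm, Haar measure, spectral gap, unitary design.

## I. INTRODUCTION

Touri and Nedić [1] showed that first moments can decide the behavior of a time-varying random matrix product. An independent stochastic chain with weak feedback and a common positive steady state in expectation is ergodic exactly when its expected flow across every cut is infinite. Later work widened the class of stochastic chains [2], [3], [4] and lifted gossip to random walks on finite groups [5].

We show that consensus chains also control random walks on the unitary group, with no loss in the dimension. Consider unitary matrices $V(k)$ separated by independent uniform diagonal phases. The mean intensities follow the doubly stochastic chain $W_{ij}(k)=|V_{ij}(k)|^2$. For example, a balanced beam splitter gives a gossip step. The law of the unitary product has one Fourier coefficient for each irreducible representation, and the chain describes just one of them. Our main result, Theorem 2, says that the spectral gap in every nontrivial irreducible representation is at least an absolute constant times the mean-square consensus gap.

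Gaps that are uniform over all representations are known for particular time-invariant walks, including Kac's walk [6], [7], [8], random Pauli rotations [9] and certain random circuits [10]. On a fixed weighted graph, the one-particle gap equals the gap of the interchange process [11] and is comparable to that of several energy exchange models [12]. Alon and Puder [13] study the unitary analogue for Haar gates on a fixed hypergraph. Nakata, Hirche, Koashi and Winter [14] treat alternating random phases in Fourier-type bases, for moments of order $d$ with $m$ at least of order $d^2(d!)^2$. To our knowledge, no dimension-free comparison was known for arbitrary unitary factors, even for one factor used repeatedly.

Several ideas in the proofs have precedents. Haah, Liu and Tan [9] use the quadratic Casimir operator to control all representations at once. The contraction step in Section V-B adapts Oliveira's local coupling [15], and related Wasserstein bounds for optical networks appear in [18]. Following contraction by smoothing is the strategy of Pillai and Smith [16], [17], who obtain order $m^2\log m$ for Kac's walk. The preprints [13], [17] and [18] are cited from memory, for attribution only.

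Section II defines the model, and Section III gives a necessary condition. Section IV shows that random phases create a feedback property, which controls moments of order four. Section V passes from these moments to all representations, and then proves the total variation bound. Section VI gives the infinite flow characterization, and Section VII contains applications.

**Notation and Basic Terminology.** Throughout, $m\ge2$ and $[m]=\{1,\dots,m\}$. The standard basis vectors are $e_a$, their sum is $e$, and we put $e_{ab}=e_ae_b^T$ and $J=\frac1m ee^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The matrix $|X|^2$ has entries $|X_{ij}|^2$, and $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. A set $S\subset[m]$ is nontrivial if it is nonempty and proper. The flow across it is $W_S=\sum_{i\in S,j\notin S}(W_{ij}+W_{ji})$. Integrals over the unitary group $\mathbb U(m)$ are with respect to Haar probability measure. The total variation distance of the law of $U$ from Haar measure is $d_{TV}(U)$.

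## II. PROBLEM FORMULATION AND TERMINOLOGY

A *model* is a sequence $\{V(k)\}_{k\ge0}$ of random elements of $\mathbb U(m)$. It is *independent* if its terms are independent, which includes every deterministic sequence. Let $D(k)$ be diagonal matrices whose diagonal entries are all independent, uniform on the unit circle, and independent of the model. For $t>s$, we study

$$U(t,s)=D(t)V(t-1)D(t-1)\cdots V(s)D(s). \tag{1}$$

The *intensity chain* and its products are

$$W(k)=|V(k)|^2,\qquad \Phi(t,s)=W(t-1)\cdots W(s).$$

We also put $U(s,s)=D(s)$ and $\Phi(s,s)=I$. The matrices $W(k)$ are doubly stochastic, so the chain is ergodic exactly when $\Phi(t,s)\to J$ almost surely for every $s$.

*Definition 1:* The *consensus gap* of the interval $[s,t)$ is
$$\lambda(t,s)=1-\big\|E[\Phi(t,s)^T\Phi(t,s)]-J\big\|.$$
The interval is a *window* if $\lambda(t,s)\ge\frac12$.

Thus $\lambda(t,s)$ is the largest $\lambda$ such that $E\|\Phi(t,s)x\|^2\le(1-\lambda)\|x\|^2$ for all $x\perp e$.

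*Definition 2:* For a random unitary $U$, let
$$\beta(U)=\sup_\rho\|E\rho(U)\|,$$
where $\rho$ ranges over the nontrivial irreducible unitary representations of $\mathbb U(m)$. Let $\beta_d(U)$ be the same supremum restricted to representations occurring in
$$\mathcal T_d=(\mathbb C^m)^{\otimes d}\otimes(\overline{\mathbb C^m})^{\otimes d}.$$

By the Peter–Weyl theorem, $\beta(U)$ is the norm of $F\mapsto E[F(U\,\cdot)]$ on the mean-zero functions in $L^2(\mathbb U(m))$. We call $1-\beta(U)^2$ the *spectral gap*.

A random unitary is *phase invariant* if left or right multiplication by a fixed diagonal unitary preserves its law. Every $U(t,s)$ is phase invariant. Two adjacent independent phase matrices can be merged into one. Hence, in an independent model, the law of (1) is the convolution of the laws for consecutive subintervals, and $\beta$ is submultiplicative over them.

For independent copies $U_1,U_2,\dots$ of $U$, put $U^{[n]}=U_{2n}^*U_{2n-1}\cdots U_2^*U_1$. Since $E\rho(U^{[n]})=\big(E[\rho(U)]^*E[\rho(U)]\big)^n$,

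$$\beta(U^{[n]})=\beta(U)^{2n},\qquad \beta_d(U^{[n]})=\beta_d(U)^{2n}. \tag{2}$$

We use standard representation theory [21]. Let $(\rho,\mathcal H)$ be nontrivial and irreducible. Write $d\rho$ for its complexified derivative and $L_{ab}=d\rho(e_{ab})$, so that $L_{ab}^*=L_{ba}$. Let $\mathcal H_0$ be the subspace fixed by the diagonal unitaries, with orthogonal projection $P_0$. It is the kernel of
$$\Gamma=\sum_aL_{aa}^2 .$$
If $U$ is phase invariant, then

$$E\rho(U)=P_0\,E[\rho(U)]\,P_0. \tag{3}$$

We may therefore always assume $\mathcal H_0\ne\{0\}$. Then $d\rho(I)=0$, and the highest weight $\ell_1\ge\dots\ge\ell_m$ is a nonzero integer vector with sum zero. In particular, $\ell_1-\ell_m\ge2$. The Casimir identity gives

$$\sum_{a,b}L_{ab}^*L_{ab}=\kappa I,\qquad \kappa=\sum_i\ell_i^2+\sum_{i<j}(\ell_i-\ell_j)\ge2m. \tag{4}$$

We also use three published results.

*Fact A* [1, Theorem 4]. Let $\{W(k)\}$ be independent and doubly stochastic. Suppose it has *weak feedback*: for some $\delta>0$, all $k$ and all $i\ne j$,
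$$E[W(k)^TW(k)]_{ij}\ge\delta\,E[W_{ij}(k)+W_{ji}(k)].$$
Then ergodicity of the chain, ergodicity of $\{EW(k)\}$, and divergence of $\sum_kEW_S(k)$ for every nontrivial $S$ are equivalent.

*Fact B* [2]. A deterministic doubly stochastic chain is ergodic if and only if it has *absolute infinite flow*. This means that, for every sequence of nontrivial sets $S(k)$ of equal size,
$$\sum_k\Big(\sum_{i\in S(k+1),\,j\notin S(k)}W_{ij}(k)+\sum_{i\notin S(k+1),\,j\in S(k)}W_{ij}(k)\Big)=\infty .$$

*Fact C* [11]. Let $H_{ab}=H_{ba}\ge0$, and let $\gamma$ be the second smallest eigenvalue of $\sum_{a<b}H_{ab}(e_a-e_b)(e_a-e_b)^T$. In any unitary representation of the symmetric group, with transpositions $\tau_{ab}$, the operator $\sum_{a<b}H_{ab}(I-\tau_{ab})$ is at least $\gamma$ on the orthogonal complement of the invariant vectors.

## III. A NECESSARY CONDITION FOR CONVERGENCE

The intensity chain is the first moment of the unitary product.

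*Lemma 1:* For every model, $E\big[|U(t,s)|^2\mid V\big]=\Phi(t,s)$ and
$$\beta(U(t,s))\ge\|E\Phi(t,s)-J\|.$$
If, almost surely, the conditional law of $U(t,s)$ given $V$ tends weakly to Haar measure for every $s$, then the intensity chain is ergodic.

*Proof:* Averaging $DXD^*$ over the phases keeps only the diagonal of $X$. The diagonal of $V(k)\operatorname{diag}(x)V(k)^*$ is $W(k)x$. Hence
$$E[U(t,s)\operatorname{diag}(x)U(t,s)^*\mid V]=\operatorname{diag}(\Phi(t,s)x).$$
Taking $x=e_j$ proves the identity. Taking $x\perp e$ proves the inequality, since conjugation on traceless matrices is a nontrivial irreducible representation. The last claim follows because $\int|g|^2\,dg=J$. ■

## IV. FEEDBACK CREATED BY RANDOM PHASES

For a random unitary $U$, put

$$B=|U|^2,\qquad H=E[B^TB],\qquad \gamma(U)=1-\|H-J\|. \tag{5}$$

The matrix $H$ is symmetric, doubly stochastic and positive semidefinite. It is the matrix that appears in the weak feedback condition. A uniformly random permutation has $EB=J$ but $\gamma=0$. The next lemma shows that the phases cannot produce such a loss.

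*Lemma 2:* For every model, $\gamma(U(t,s))\ge\frac12\lambda(t,s)$.

*Proof:* Condition on $V$ and fix $x\in\mathbb R^m$. Put $x(k)=\Phi(k,s)x$ and $Y(k)=V(k)\operatorname{diag}(x(k))V(k)^*$. The matrix $Y(k)$ is Hermitian, has diagonal $x(k+1)$, and has Frobenius norm $\|x(k)\|$.

Fix $i\in[m]$, and let
$$v(k)=U(t,k)^*e_i,\qquad M_k=\sum_ax_a(k)|v_a(k)|^2.$$
Then $M_t=x_i(t)$ and $M_s=(Bx)_i$, where $B=|U(t,s)|^2$. Since $v(k)=D(k)^*V(k)^*v(k+1)$, writing $v=v(k+1)$ gives
$$M_k-M_{k+1}=\sum_{a\ne b}\bar v_aY_{ab}(k)v_b .$$
This difference depends only on $D(k+1),\dots,D(t)$. Given $D(k+2),\dots,D(t)$, the moduli of the $v_a$ are fixed and their phases are independent and uniform. The differences are therefore centered and mutually orthogonal. Their conditional variances are
$$\sum_{a\ne b}|v_a|^2|v_b|^2|Y_{ab}(k)|^2\le\frac12\sum_a|v_a|^2\sum_{b\ne a}|Y_{ab}(k)|^2,$$
where we used $pq\le(p+q)/4$ for $p,q\ge0$ with $p+q\le1$.

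Now sum over $i$. By unitarity, the sum of $|v_a|^2$ over $i$ is one. The right side thus sums to $\frac12(\|x(k)\|^2-\|x(k+1)\|^2)$. Summing also over $k$, we obtain
$$E[\|Bx\|^2\mid V]\le\|x(t)\|^2+\tfrac12\big(\|x\|^2-\|x(t)\|^2\big).$$
For $x\perp e$, the expectation of the right side is at most $(1-\lambda(t,s)/2)\|x\|^2$. ■

This feedback forces contraction of the fourth moments.

*Lemma 3:* If $U$ is phase invariant, then $\beta_4(U)^2\le1-\gamma(U)^2/560$.

*Proof:* Assume $\gamma=\gamma(U)>0$. Let $\rho$ be a nontrivial irreducible representation in $\mathcal T_4$. For $f\in\mathcal H_0$, define
$$Q(f)=E\langle\rho(U)f,\Gamma\rho(U)f\rangle .$$
In any weight of $\mathcal T_4$, the positive entries sum to at most $4$, and so do the absolute values of the negative entries. Hence $\Gamma\preceq32(I-P_0)$. By (3) and Jensen's inequality,

$$0\le Q(f)\le32\big(\|f\|^2-\|E[\rho(U)]f\|^2\big). \tag{6}$$

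We have $\rho(U)^*L_{ii}\rho(U)=\sum_{a,b}\bar U_{ia}U_{ib}L_{ab}$. The vectors $L_{aa}f$ vanish. The vectors $L_{ab}f$ with $a\ne b$ have distinct weights, so they are orthogonal. Therefore

$$Q(f)=\sum_{a\ne b}H_{ab}\|L_{ab}f\|^2. \tag{7}$$

Permutation matrices act on $\mathcal H_0$. Write $f=f_0+f_1$, where $f_0$ is permutation invariant and $f_1$ is orthogonal to all invariant vectors. We bound the two parts separately.

Fix $a\ne b$ and consider the subgroup $SU(2)$ on these two coordinates. Its Casimir operator commutes with the diagonal unitaries, so $\mathcal H_0$ splits into components of integer spin $j\ge0$. On such a component, $L_{ab}^*L_{ab}$ acts as $j(j+1)$ and the Weyl element acts as $(-1)^j$. The transposition $\tau_{ab}$ differs from the Weyl element by a diagonal unitary, so it also acts as $(-1)^j$. Since $j(j+1)\ge1-(-1)^j$,
$$\|L_{ab}f\|^2\ge\langle f,(I-\tau_{ab})f\rangle .$$
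The Laplacian with weights $H_{ab}$ is $I-H$. Fact C and (7) now give
$$Q(f)\ge2\gamma\|f_1\|^2 .$$

For the invariant part, all the norms $\|L_{ab}f_0\|$ with $a\ne b$ are equal. By (4), their squares are at least $2\|f_0\|^2/(m-1)$. Also $\sum_{a\ne b}H_{ab}=\operatorname{tr}(I-H)\ge\gamma(m-1)$. Thus
$$Q(f_0)\ge2\gamma\|f_0\|^2 .$$

Finally, $Q(f_0)\le2Q(f)+2Q(f_1)\le2Q(f)+64\|f_1\|^2$. Combining these bounds and using $\gamma\le1$,
$$2\gamma\|f\|^2\le Q(f)+Q(f_0)\le(3+32/\gamma)Q(f)\le35\,Q(f)/\gamma .$$
The lemma follows from (3) and (6). ■

## V. SUFFICIENCY OF CONSENSUS

### A. The Spectral Gap

The proof of Lemma 3 needs a bound on $\Gamma$, and no such bound holds over all representations. We instead show that $\Gamma$ is concentrated around a positive value once the fourth moments have mixed.

*Theorem 1:* If $U$ is phase invariant, then
$$\beta(U)\le\max\{\beta_4(U),\,1/m\}^{1/320}.$$

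*Proof:* We first prove that every phase invariant $U$ satisfies

$$\beta(U)^2\le m^{-1/8}+m^3\beta_4(U). \tag{8}$$

Let $\mathbb U(m)$ act on $\mathbb C^{m\times m}\otimes\mathbb C^{m\times m}$ by $g\cdot\eta=(g\otimes g)\eta(g\otimes g)^*$. This action preserves the Frobenius norm. Put
$$z=\sum_ae_{aa}\otimes e_{aa},\qquad \Omega=\sum_{a,b}e_{ab}\otimes e_{ba},\qquad y=z-\frac{I\otimes I+\Omega}{m+1}.$$
The tensor $z$ is a projection of rank $m$ supported on $\operatorname{Sym}^2\mathbb C^m$. By Pieri's rule, $\operatorname{End}(\operatorname{Sym}^2\mathbb C^m)$ is the sum of the trivial representation, the traceless matrices, and one irreducible representation $\mathcal K$ of highest weight $(2,0,\dots,0,-2)$.

The trivial component of $z$ is the term subtracted above. Its component in the traceless matrices is fixed by all diagonal unitaries and all permutations, so it is zero. Hence $y\in\mathcal K$, and

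$$\|y\|_F^2=\frac{m(m-1)}{m+1},\qquad \dim\mathcal K=\binom{m+1}2^2-m^2=\frac{m^2(m-1)(m+3)}4. \tag{9}$$

Fix a nontrivial irreducible $\rho$ with $\mathcal H_0\ne\{0\}$, and a unit vector $f\in\mathcal H$. Define a linear map by $\Psi(X\otimes Y)=d\rho(X)\,d\rho(Y)$. Then
$$\Psi(g\cdot\eta)=\rho(g)\Psi(\eta)\rho(g)^*,\qquad \Psi(\Omega)=\kappa I,\qquad \Psi(y)=\Gamma-\frac\kappa{m+1}I .$$
Let $T\eta=\Psi(\eta)f$. Since $P_0\Gamma=0$,

$$\frac\kappa{m+1}\|P_0\rho(U)f\|\le\|\Psi(y)\rho(U)f\|=\|T(U^*\cdot y)\|. \tag{10}$$

Applying (4) twice gives $\|T\|_F^2=\sum_{a,b,a',b'}\|L_{ab}L_{a'b'}f\|^2=\kappa^2$. The unit vector $\Omega/m$ is orthogonal to $\mathcal K$ and contributes $\kappa^2/m^2$. Therefore

$$\big\|T|_{\mathcal K}\big\|_F^2\le\kappa^2(1-m^{-2}). \tag{11}$$

Let $\Sigma$ be the second-moment operator of the random vector $U^*\cdot y\in\mathcal K$. It is the average of the conjugates of the rank-one operator $y\langle y,\cdot\rangle$. By Schur's lemma, the invariant part of that operator is $\|y\|_F^2I/\dim\mathcal K$. The remainder has Frobenius norm at most $\|y\|_F^2$. Averaging shrinks the remainder by the factor $\beta_4(U)$ or better, because $\operatorname{End}(\mathcal K)$ is a subrepresentation of $\mathcal T_4$. Thus
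$$\|\Sigma\|\le\|y\|_F^2\Big(\frac1{\dim\mathcal K}+\beta_4(U)\Big).$$
Since $E\|T(U^*\cdot y)\|^2\le\|\Sigma\|\,\|T|_{\mathcal K}\|_F^2$, relations (3) and (9)–(11) yield
$$\|E[\rho(U)]f\|^2\le\frac{4(m+1)}{m(m+3)}(1-m^{-2})+m^3\beta_4(U).$$
The Casimir value has canceled, so this bound is uniform in $\rho$. The first term is at most $0.9$, $0.8$ and $0.7$ for $m=2,3,4$, and at most $4/m$ for $m\ge5$. In every case it is at most $m^{-1/8}$. This proves (8).

Now let $b=\max\{\beta_4(U),1/m\}$, and assume $b<1$, since otherwise there is nothing to prove. Put
$$n=\Big\lceil\frac{4\ln m}{\ln(1/b)}\Big\rceil\le\frac{5\ln m}{\ln(1/b)} .$$
The matrix $U^{[n]}$ is phase invariant, and $\beta_4(U^{[n]})\le m^{-8}$ by (2). Applying (8) to it gives
$$\beta(U)^{4n}\le m^{-1/8}+m^{-5}\le m^{-1/16}.$$
The last step uses $m^{1/16}-1>0.04>m^{-39/8}$. Hence $\beta(U)\le m^{-1/(64n)}\le b^{1/320}$. ■

We can now prove the main result.

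*Theorem 2:* (Gap Theorem) Let $c=10^{-8}$. For every model and all $t>s$,
$$\beta(U(t,s))^2\le e^{-c\lambda(t,s)}.$$
If the model is deterministic, then
$$\tfrac c2\,\lambda(t,s)\le1-\beta(U(t,s))^2\le\lambda(t,s).$$

*Proof:* Write $U=U(t,s)$ and assume $\lambda=\lambda(t,s)>0$. Put $n=\lceil1/\lambda\rceil\le2/\lambda$. After merging adjacent phase matrices, $U^{[n]}$ is again a product of the form (1). Its intensity product is
$$\Phi_{2n}^T\Phi_{2n-1}\cdots\Phi_2^T\Phi_1,$$
where the $\Phi_j$ are independent copies of $\Phi(t,s)$. On $e^\perp$, each odd factor multiplies the expected squared norm by at most $1-\lambda$, and no even factor increases it. The consensus gap of this product is therefore at least $1-(1-\lambda)^n\ge\frac12$.

By Lemma 2, $\gamma(U^{[n]})\ge\frac14$. Lemma 3 and (2) give $\beta_4(U)^{4n}\le e^{-1/8960}$, and so
$$\beta_4(U)^2\le e^{-\lambda/35840}.$$
The number $m^{-2}$ satisfies the same bound. The first claim follows from Theorem 1, since $320\cdot35840<10^8$.

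For the second claim, use $1-e^{-c\lambda}\ge c\lambda/2$. In a deterministic model, Lemma 1 gives $\beta(U)^2\ge\|\Phi(t,s)-J\|^2=1-\lambda$. ■

The two gaps need not be equal. For $m=2$ and one balanced beam splitter, $\lambda=1$, while the spin-two Fourier coefficient has norm $\frac12$.

### B. Total Variation

A spectral gap does not bound total variation, because the law of the product may be singular. We use a separate argument based on Lemma 2.

Let $Z_0,\dots,Z_{N-1}$ be independent phase invariant unitaries with $\gamma(Z_k)\ge\frac14$. We call $Z_{N-1}\cdots Z_0$ an *$N$-block*. Take fresh phase matrices $D_k=\operatorname{diag}(e^{\mathrm i\theta_{k1}},\dots,e^{\mathrm i\theta_{km}})$ for $0\le k\le N$, and put
$$U_0=I,\qquad U_{k+1}=Z_kD_kU_k,\qquad U=D_NU_N.$$
Then $U$ has the law of the block.

We work in the real space of Hermitian matrices, of dimension $m^2$, with the Frobenius inner product. For each $k$, the matrices $R_{ka}=U_k^*e_{aa}U_k$, $a\in[m]$, are orthonormal. Let $\Pi_k$ be the orthogonal projection onto their span. Writing $\partial_{ka}=\partial/\partial\theta_{ka}$, we have

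$$\partial_{ka}U=\mathrm i\,UR_{ka}. \tag{12}$$

Finally, put
$$\Lambda=(I-\Pi_N)\cdots(I-\Pi_0),\qquad \varepsilon=me^{-N/(8m)},\qquad n=m(N+1).$$

*Lemma 4:* For every fixed Hermitian $X$, $E\|\Lambda X\|_F^2\le\varepsilon\|X\|_F^2$.

*Proof:* Let $X_k=U_k\big[(I-\Pi_k)\cdots(I-\Pi_0)X\big]U_k^*$. Then
$$X_0=\operatorname{off}(X),\qquad X_{k+1}=\operatorname{off}(Z_kD_kX_kD_k^*Z_k^*).$$
Put $w_k=E|X_k|^2$ and $B_k=|Z_k|^2$. The functions $e^{\mathrm i(\theta_{ka}-\theta_{kb})}$, $a\ne b$, are orthonormal, and $X_k$, $D_k$, $Z_k$ are independent. Hence
$$w_{k+1}=\operatorname{off}\big(E[B_kw_kB_k^T]\big).$$
Every column $x$ of $w_k$ has a zero entry, so $\|(I-J)x\|^2\ge\|x\|^2/m$ by the Cauchy–Schwarz inequality. Using $\|B_k\|\le1$ and $\gamma(Z_k)\ge\frac14$, we get
$$\|w_{k+1}\|_F^2\le E\|B_kw_k\|_F^2\le\Big(1-\frac1{4m}\Big)\|w_k\|_F^2 .$$
The claim follows from $\|w_0\|_F\le\|X\|_F^2$ and $E\|\Lambda X\|_F^2=e^Tw_Ne\le m\|w_N\|_F$. ■

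*Lemma 5:* If $U$ and $U'$ are independent $N$-blocks, then
$$d_{TV}(UU')\le4m^2\varepsilon+528\pi n^4\sqrt{m\varepsilon}.$$

*Proof:* Lipschitz constants refer to the bi-invariant Riemannian metric induced by the Frobenius norm. The diameter of $\mathbb U(m)$ is $\pi\sqrt m$.

*Contraction.* Let $F$ be smooth, fix $g\in\mathbb U(m)$, and let $X$ be Hermitian with $\|X\|_F=1$. Write
$$\nabla_YF=\frac d{dr}F(Ue^{\mathrm irY}g)\Big|_{r=0},$$
which is linear in $Y$. Telescoping gives
$$X-\Lambda X=\sum_{k,a}u_{ka}R_{ka},\qquad u_{ka}=\big\langle R_{ka},(I-\Pi_{k-1})\cdots(I-\Pi_0)X\big\rangle .$$
The coefficient $u_{ka}$ does not depend on $\theta_{ka}$, so $E[u_{ka}\,\partial_{ka}F(Ug)]=0$. By (12) and Lemma 4,
$$|E\nabla_XF|=|E\nabla_{\Lambda X}F|\le\sqrt\varepsilon\,\operatorname{Lip}(F).$$
This bounds the Lipschitz constant of $g\mapsto EF(Ug)$, a function whose Haar mean is $\int F$. Therefore every $N$-block satisfies

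$$\Big|EF(U)-\int F\Big|\le\pi\sqrt{m\varepsilon}\,\operatorname{Lip}(F). \tag{13}$$

*Smoothing.* Let $M=\sum_k\Pi_k$. Summing Lemma 4 over an orthonormal basis and applying Markov's inequality gives $\Pr(\|\Lambda\|>\frac12)\le4m^2\varepsilon$. We also have
$$I-\Lambda=\sum_k(I-\Pi_N)\cdots(I-\Pi_{k+1})\Pi_k .$$
When $\|\Lambda\|\le\frac12$, every unit $X$ thus satisfies
$$\tfrac12\le\sum_k\|\Pi_kX\|_F\le\sqrt{n\langle X,MX\rangle},$$
so $M\succeq I/(4n)$.

Let $\chi$ be the function of the smallest eigenvalue of $M$ that is $0$ below $1/(8n)$, is $1$ above $1/(4n)$, and is linear in between. Then $E[1-\chi]\le4m^2\varepsilon$. For smooth $F$ with $0\le F\le1$, define the smooth function $G(g)=E[\chi F(Ug)]$.

Fix a unit $X$. Where $\chi>0$, put $v_{ka}=\langle R_{ka},M^{-1}X\rangle$, so that $X=\sum_{k,a}v_{ka}R_{ka}$. On this set, a derivative $\partial$ in any one phase satisfies, almost everywhere,
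$$\|\partial R_{ka}\|_F\le2,\qquad \|\partial M\|\le4n,\qquad |\partial\chi|\le32n^2 .$$
Since $\|M^{-1}\|\le8n$ there, we also have
$$|v_{ka}|\le8n,\qquad |\partial v_{ka}|\le16n+256n^3.$$
Hence $\chi v_{ka}$, extended by zero, is a Lipschitz function of the phases with partial derivatives at most $528n^3$. By (12) and integration by parts in each of the $n$ phases,
$$|E[\chi\nabla_XF]|=\Big|E\Big[F(Ug)\sum_{k,a}\partial_{ka}(\chi v_{ka})\Big]\Big|\le528n^4 .$$
Thus $\operatorname{Lip}(G)\le528n^4$.

Both $EF(UU')-EG(U')$ and $\int F-\int G$ lie in $[0,4m^2\varepsilon]$. Applying (13) to $G$ and $U'$ bounds $|EF(UU')-\int F|$ by the stated quantity. The supremum over smooth $F$ with values in $[0,1]$ is $d_{TV}(UU')$. ■

*Theorem 3:* There is an absolute constant $K$ with the following property. Let the model be independent and let $r\ge1$ be an integer. If $[s,t)$ contains at least $Krm\ln m$ disjoint windows, then
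$$d_{TV}(U(t,s))\le m^{-r}.$$

*Proof:* Take $N=\lceil K_0m\ln m\rceil$ with $K_0\ge1$. Then $\varepsilon\le m^{1-K_0/8}$ and $n\le2K_0m^3$. For a large enough absolute constant $K_0$, the bound in Lemma 5 is at most $1/(2m)$ for all $m\ge2$. Choose $K$ so that $Km\ln m\ge2N$ for all $m\ge2$.

In an independent model, an interval containing a window is itself a window. We can therefore partition $[s,t)$ into $2rN$ windows. By Lemma 2, $U(t,s)$ has the law of a product of $2r$ independent $N$-blocks. Apply Lemma 5 to consecutive pairs of blocks.

If $h$ is Haar measure, then $\mu*\nu-h=(\mu-h)*(\nu-h)$ for probability measures $\mu,\nu$. Hence $2d_{TV}$ is submultiplicative, which completes the proof. ■

The order $m\ln m$ is optimal up to the logarithm. If every $V(k)$ is the Fourier matrix, then each step is a window. With fewer than $m-1$ steps, the product is a smooth function of fewer than $m^2$ phases, so $d_{TV}=1$.

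## VI. NECESSARY AND SUFFICIENT CONDITION FOR CONVERGENCE

Call a model *Haar ergodic* if, for almost every realization of $V$ and every $s$, the conditional law of $U(t,s)$ tends to Haar measure in total variation.

*Theorem 4:* (Unitary Infinite Flow Theorem) For every model, the following are equivalent:

- (a) The model is Haar ergodic.
- (b) The same convergence holds weakly.
- (c) The intensity chain is ergodic.
- (d) The intensity chain almost surely has absolute infinite flow.

If the model is independent and its intensity chain has weak feedback, they are also equivalent to:

- (e) The expected chain $\{EW(k)\}$ is ergodic.
- (f) $\sum_kEW_S(k)=\infty$ for every nontrivial $S\subset[m]$.

*Proof:* Clearly (a) implies (b), and (b) implies (c) by Lemma 1.

Assume (c). Fix a realization whose intensity chain is ergodic, and regard it as a deterministic model. For this model, $\lambda(t,s)\to1$ as $t\to\infty$ for every $s$. Every half-line therefore contains infinitely many disjoint windows, and Theorem 3 gives (a).

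Fact B, applied to each realization, shows that (c) and (d) are equivalent. Under the additional assumptions, Fact A gives the equivalence of (c), (e) and (f). ■

## VII. IMPLICATIONS

### A. Gossip and Beam Splitter Networks

A beam splitter on the pair $\{i,j\}$ rotates these two coordinates by an angle $\phi$. Its intensity matrix is
$$I-p(e_i-e_j)(e_i-e_j)^T,\qquad p=\sin^2\phi .$$
Suppose $p=\frac12$ and the pair at time $k$ is chosen with probability $P_{ij}(k)$, independently over time. The intensity chain is then the extended gossip model of [1]. Its diagonal entries are at least $\frac12$, so it has weak feedback. By Theorem 4, the network is Haar ergodic exactly when the pairs with $\sum_kP_{ij}(k)=\infty$ form a connected graph.

Known consensus rates also transfer.

*Corollary 1:* Consider deterministic beam splitters with $p\in[\eta,1-\eta]$, where $\eta>0$. If the pairs used in $[s,t)$ form a connected graph on $[m]$, then
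$$\beta(U(t,s))^2\le\exp\big(-c\eta/(2m^2)\big),$$
regardless of the number and order of the splitters.

*Proof:* By [19], doubly stochastic matrices with positive diagonals, nonzero entries at least $\eta$, and a strongly connected union graph satisfy $\|\Phi x\|^2\le(1-\eta/(2m^2))\|x\|^2$ for $x\perp e$. Apply Theorem 2. ■

The order $m^{-2}$ cannot be improved. On a path, apply balanced splitters to the odd edges and then to the even edges. The vector $x_i=i-(m+1)/2$ has squared norm of order $m^3$, and these two layers reduce it by only $O(m)$. By Theorem 2, the spectral gap is $O(m^{-2})$.

### B. Link Failure Models

In an independent model, replace $V(k)$ by the identity with probability $q_k$, independently of everything else. For a beam splitter, this is a failure of the active link.

Both $EW(k)$ and $E[W(k)^TW(k)]$ become $q_kI$ plus $1-q_k$ times their original values. Let $\lambda_k$ be the one-step consensus gap of the original model. Theorem 2 shows that the product with failures satisfies
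$$\beta(U(t,s))^2\le\exp\Big(-c\sum_{k=s}^{t-1}(1-q_k)\lambda_k\Big).$$
If the original intensity chain has weak feedback, so does the new one. In that case, the failure model is Haar ergodic if and only if $\sum_k(1-q_k)EW_S(k)=\infty$ for every nontrivial $S$, where $W(k)$ is the original chain.

### C. Unitary Designs of Every Order

By [20], $U$ is an approximate unitary $d$-design with relative error at most $m^{2d}\beta_d(U)$. By Theorem 2, in any independent model, $O(d\log m+\log(1/\epsilon))$ disjoint windows therefore give relative error $\epsilon$. There is no restriction on $d$.

For matrices with small entries, Theorem 1 gives more.

*Corollary 2:* Let $V$ be a fixed unitary, and put $W=|V|^2$, $\sigma=\|W-J\|$ and $\alpha=\max_{i,j}W_{ij}$. For independent phase matrices $D,D'$,
$$\beta(DVD')\le(4\sigma^2+12\alpha)^{1/640}.$$

*Proof:* Let $\rho$ be a nontrivial irreducible representation in $\mathcal T_4$. Realize it in $\mathcal T_d$ with $d$ minimal, so that $1\le d\le4$. Index the basis tensors by $(a_1,\dots,a_d;b_1,\dots,b_d)$.

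Let $Q_j$ project onto the span of the basis tensors with $a_1=b_j$. Let $O_j\preceq Q_j$ project these two factors onto the invariant vector $m^{-1/2}\sum_ae_a\otimes\bar e_a$. Then $O_j$ commutes with the group action, and its range is a copy of $\mathcal T_{d-1}$. By minimality of $d$, it vanishes on $\mathcal H$. Let $Q_j'=\mathbf V^*Q_j\mathbf V$, where $\mathbf V$ is the action of $V$ on $\mathcal T_d$.

Every basis tensor of weight zero has $a_1=b_j$ for some $j$. Hence a unit vector $f\in\mathcal H_0$ is an orthogonal sum $\sum_if_i$ with $Q_if_i=f_i$, and
$$\|P_0\rho(V)f\|^2\le\sum_j\|Q_j'f\|^2=\sum_j\|(Q_j'-O_j)f\|^2 .$$
Identifying the two factors with matrices, $Q_j$ extracts the diagonal. Thus $\|(Q_j'-O_j)Q_j\|=\sigma$. For $i\ne j$, the operator $Q_j'Q_i$ is block diagonal with blocks $V^*e_{bb}Ve_{aa}$, each of norm $|V_{ba}|$. Hence $\|(Q_j'-O_j)Q_i\|\le\|Q_j'Q_i\|=\sqrt\alpha$.

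By the Cauchy–Schwarz inequality, $\|P_0\rho(V)f\|^2\le d(\sigma^2+(d-1)\alpha)$. So $\beta_4(DVD')^2\le4\sigma^2+12\alpha$. Since $\alpha\ge1/m$, Theorem 1 gives the result. ■

Suppose all entries of $V$ have modulus $m^{-1/2}$, as for Fourier and normalized Hadamard matrices. Then $\beta(DVD')\le(12/m)^{1/640}$. For $m\ge144$, it follows that $O(d+\log(1/\epsilon)/\log m)$ layers give a $d$-design with relative error $\epsilon$, for every $d$. Up to the constant factor, this removes the restriction on $d$ in [14].

## VIII. CONCLUSION

For deterministic unitary factors separated by independent uniform phases, the intensity chain determines the spectral gap on the whole unitary group up to an absolute constant. For any model, ergodicity of this chain is equivalent to Haar ergodicity. For independent models with weak feedback, both reduce to infinite flow.

The constants have not been optimized. We have not determined whether the logarithm in Theorem 3 is needed, and the proofs do not cover random signs in place of continuous phases.
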